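# Cancelling the Log-Sum-Exp: A Short Consistency Proof for Sequential Density Ratio Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that minimizing the *log-sum-exp loss* (LSEL) of Miyagawa and Ebihara recovers the true log-likelihood ratio matrix. One rescaling cancels the log-sum-exp, and a scalar inequality for the exponential then bounds the matrix error by the excess loss. The proof does not differentiate the loss or the model, and it discards the rank and separation assumptions of the original theorem. The printed conclusion of that theorem, that the estimated parameter lies exactly in the target set with probability tending to one, is false, and we give a counterexample. We prove (i) convergence of the estimated matrix, under a subset of the original assumptions; (ii) convergence of the parameter to the target set, for continuous models and estimators bounded in probability; and (iii) exact membership, under a gap condition. The counterexample shows that neither the boundedness nor the gap condition can be omitted.

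## 1 Introduction

An early classifier reads a time series frame by frame and must decide both when to stop and which label to output. The *matrix sequential probability ratio test* (MSPRT) does so by comparing log-likelihood ratios (LLRs) with thresholds. Because these ratios are rarely known, Miyagawa and Ebihara [1] learn them from data, a task they call *density ratio matrix estimation* (DRME). Their main result, [1, Theorem 3.1], is the *consistency* of their loss function, the LSEL. Later work on optimal stopping builds on this property [2].

The original proof has three stages: a second-order expansion of the loss in function space, another in parameter space, and a uniform convergence argument. A shorter route is available in the literature, because the LSEL is a class-balanced softmax cross-entropy. That route first reaches a statement about class posteriors, which must then be converted into convergence of the LLRs.

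We work with the LLR error from the start. Multiplying all the estimated densities $\hat p_k$ by a common positive function does not change their ratios, so we may arrange that $\sum_k\hat p_k=\sum_k p_k$ at every point. The model and the truth then have the same log-sum-exp term. With $\hat p_k=p_ke^{u_k}$,

$$
\text{excess loss}=\frac1K\int\sum_k p_k\,(e^{u_k}-1-u_k),
\qquad
\text{error of the }(k,l)\text{ LLR}=u_k-u_l .
$$

A small excess loss therefore forces a small LLR error.

The statement of the theorem needs a correction. Its conclusion is printed as $P(\hat\theta_S\notin\Theta^*)\to0$, where $\hat\theta_S$ is the empirical minimizer and $\Theta^*$ is the set of parameters that give the true LLR matrix. **This formula is false under the stated assumptions, and so is the weaker claim $\operatorname{dist}(\hat\theta_S,\Theta^*)\to0$ in probability.** What does hold is the property announced in the abstract of [1] and needed by the MSPRT: the estimated matrix converges to the true one.

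This paper makes three contributions.

1. We prove convergence of the LLR matrix from one elementary inequality, with fewer assumptions than [1] and for approximate as well as exact minimizers.
2. We deduce corrected forms of both parameter statements, and we prove a converse showing that matrix convergence characterizes approximate minimizers.
3. We refute both uncorrected parameter statements with a single one-parameter model.

## 2 Related Work

**Consistency of contrastive losses.** The proof in [1] follows the analysis of noise-contrastive estimation in [3]. Srivastava et al. [4] identify the minimizer of the multinomial logistic loss through functional derivatives and also give a consistency result. The closest short argument we know is that of Ma and Collins [5] for a ranking loss. They identify the population optimum through a cross-entropy identity. They then prove convergence to the optimal set for finite sample spaces, assuming continuity and compactness.

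**Density ratio estimation.** The excess loss of a multiclass probability estimator is a Bregman divergence between density ratios [6, 7]. For the logarithmic loss, it is the Kullback–Leibler divergence between posteriors. Pinsker's inequality then controls the posterior error; see [8] for a use of this step, with truncation, for two classes. To reach the LLRs, one must still invert the softmax, which requires keeping the estimated posteriors away from zero. Relations between cross-entropy and logit distance also appear in [9].

**Empirical risk minimization.** Bounding the excess loss by twice the uniform deviation is standard, as is the need for a well-separated minimum in parameter convergence [10, Theorem 5.7]. Controlling the distance to the optimal function by the excess loss is known as self-calibration [11].

Our ingredients are thus classical. In particular, the identity displayed in Section 1 is the textbook proof of Gibbs' inequality with its remainder retained. The simplification is to read the LLR error directly from that remainder. This removes the separate identification of the minimizer, Pinsker's inequality, and the inversion of the softmax, and it requires no compactness.

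## 3 Density Ratio Matrix Estimation with LSEL

### 3.1 Log-Likelihood Ratio Matrix

Let $X^{(1,T)}$ be a sequence of length $T$ with label $y\in[K]:=\{1,\dots,K\}$, where every class has positive probability. Write $X^{(1,t)}$ for its first $t$ frames. To treat all timestamps at once, put

$$
z:=(t,X^{(1,t)}),\qquad
\int dz:=\sum_{t\in[T]}\int dX^{(1,t)},\qquad
p_k(z):=\frac1T\,p(X^{(1,t)}\mid y=k).
$$

Each $p_k$ is a probability density, and so is the marginal $p:=\sum_kP(y=k)\,p_k$. "Almost everywhere" (a.e.) refers to $p$, and $p(A)$ denotes $\int_Ap\,dz$. Under assumption (a) below, all the $p_k$ are positive on the same set, and we restrict $z$ to that set.

The true and estimated LLR matrices are

$$
\lambda_{kl}(z):=\log\frac{p_k(z)}{p_l(z)},\qquad
\hat\lambda_{kl}(z;\theta):=\log\frac{\hat p_k(z;\theta)}{\hat p_l(z;\theta)}
\qquad(\theta\in\Theta\subseteq\mathbb R^{d_\theta}).
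$$

The functions $\hat p_k$ are positive but need not integrate to one. This covers every real matrix obeying the constraint $\hat\lambda_{kl}+\hat\lambda_{lm}=\hat\lambda_{km}$ imposed in [1]: take $\hat p_k=e^{\hat\lambda_{k1}}$. The setting of [1] is $\Theta=\mathbb R^{d_\theta}$.

Let $\|\cdot\|$ denote the largest absolute entry of a matrix. We measure the error by

$$
D(\theta):=\int p(z)\min\{1,\|\hat\lambda(z;\theta)-\lambda(z)\|^2\}\,dz .
$$

Thus $D\to0$ means exactly that $\hat\lambda\to\lambda$ in probability under $p$. The target set is

$$
\Theta^*:=\{\theta\in\Theta\mid\hat\lambda(\cdot\,;\theta)=\lambda\text{ a.e.}\}=\{\theta\in\Theta\mid D(\theta)=0\}.
$$

As in [1, Appendix C], we assume throughout that $\Theta^*\neq\emptyset$.

### 3.2 LSEL

Let $S=\{(X_i^{(1,T)},y_i)\}_{i=1}^M$ be an i.i.d. sample with $M_k$ examples of class $k$. We disregard the event that some $M_k$ is zero, whose probability tends to zero. Since $\hat\lambda_{kk}=0$, the population and empirical LSEL of [1] can be written as

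$$
L(\theta)=\frac1K\int\sum_{k}p_k(z)\log\sum_{l}e^{-\hat\lambda_{kl}(z;\theta)}\,dz,
$$

$$
\hat L_S(\theta)=\frac1{KT}\sum_{k,t}\frac1{M_k}\sum_{i:\,y_i=k}\log\sum_{l}e^{-\hat\lambda_{kl}(t,X_i^{(1,t)};\theta)} .
$$

An estimator $\hat\theta_S\in\Theta$ is an *approximate minimizer* if

$$
\rho_S:=\hat L_S(\hat\theta_S)-\inf_{\Theta}\hat L_S\xrightarrow{P}0\qquad(M\to\infty).
$$

The estimator in [1] has $\rho_S=0$. As there, all quantities are taken to be measurable.

### 3.3 Consistency

**Theorem 3.1 (Consistency of the LSEL).** *Let $\hat\theta_S$ be an approximate minimizer, and suppose that*

- *(a) $p_k(z)=0\iff p_l(z)=0$ for all $k,l,z$;*
- *(b) $\Delta_S:=\sup_{\theta\in\Theta}|\hat L_S(\theta)-L(\theta)|\xrightarrow{P}0$.*

*Then the following hold as $M\to\infty$.*

- *(i) The estimated LLR matrix converges to the true one: $D(\hat\theta_S)\xrightarrow{P}0$.*
- *(ii) If $\Theta$ is closed, $\hat\lambda(z;\cdot)$ is continuous for a.e. $z$, and $\hat\theta_S$ is bounded in probability, then $\operatorname{dist}(\hat\theta_S,\Theta^*)\xrightarrow{P}0$.*
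- *(iii) If $\inf_{\Theta\setminus\Theta^*}D>0$, for example if $\Theta$ is finite, then $P(\hat\theta_S\notin\Theta^*)\to0$.*

Appendix A contains the entire proof. Assumptions (a) and (b) are those of [1]. The original theorem makes two further assumptions, and we use neither. One is that the points of $\Theta^*$ are uniformly separated. The other, called (c), is that at each $\theta^*\in\Theta^*$ the matrix

$$
\int dX^{(1,t)}\,p(X^{(1,t)}\mid k)\,\nabla_\theta\hat\lambda_{kl}\,\nabla_\theta\hat\lambda_{kl}^{\top}
$$

has full rank for some $t,k,l$.

Part (ii) applies to every continuous model on a compact parameter set. Continuity and compactness are among the conditions that [1] lists as a way to secure (b).

Part (i) is what the MSPRT needs. For an independent test sequence and $0<\epsilon\le1$, Markov's inequality and $D\le1$ give

$$
P\Big(\max_{t\in[T]}\|\hat\lambda(t,X^{(1,t)};\hat\theta_S)-\lambda(t,X^{(1,t)})\|>\epsilon\Big)
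\le\frac{T\,\mathbb E[D(\hat\theta_S)]}{\epsilon^2}\to0 .
$$

Up to time $T$, the MSPRT makes finitely many comparisons between LLRs and thresholds. If no true LLR has an atom at its threshold, the learned and true tests therefore act identically up to time $T$ with probability tending to one.

### 3.4 Sharpness

Part (i) has a converse, proved in Appendix B.

**Proposition 3.1 (Converse).** *Under (a) and (b), every estimator with $D(\hat\theta_S)\xrightarrow{P}0$ is an approximate minimizer.*

Hence (i) is the strongest conclusion that holds for all approximate minimizers. In particular, the condition in (iii) is necessary for exact membership to hold for all of them. If it fails, any deterministic sequence $\theta_M\notin\Theta^*$ with $D(\theta_M)\to0$ is an approximate minimizer.

## 4 Counterexample

We now show that the uncorrected parameter statements fail even for exact minimizers of a bounded, real-analytic model.

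### 4.1 Model

Take $K=2$, $T=1$, equal class probabilities, and $x\in\{1,2\}$ with $p(x=k\mid y=k)=2/3$. For Lebesgue densities, replace the two points by disjoint unit intervals. The true LLRs are $\lambda_{12}(1)=\lambda_{21}(2)=\log2$. For $\theta\in\Theta=\mathbb R$, set

$$
\hat\lambda_{12}(1;\theta)=\log2+\alpha(\theta),\qquad
\hat\lambda_{21}(2;\theta)=\log2+\beta(\theta),\qquad
(\alpha,\beta):=\frac{(\theta,\theta^3)}{1+\theta^4}.
$$

Antisymmetry determines the other entries. The curve $(\alpha,\beta)$ is a figure eight, the familiar example of an injective immersion that is not an embedding. It passes through the origin at $\theta=0$ and approaches it again as $|\theta|\to\infty$.

### 4.2 Results

**Proposition 4.1 (Failure of parameter consistency).** *This model has $\Theta^*=\{0\}$ and satisfies every assumption of [1, Theorem 3.1]. Exact empirical minimizers exist, and every choice of them satisfies*

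$$
P(\hat\theta_S\notin\Theta^*)\to1,\qquad
\liminf_{M\to\infty}P\big(\operatorname{dist}(\hat\theta_S,\Theta^*)\ge1\big)\ge\frac18 .
$$

*The first limit also holds when $\Theta$ is replaced by $[-1,1]$.*

See Appendix C for the proof. The step that fails in [1, Appendix C] is the last one. It applies (b) to the event $\{2\Delta_S>\delta(\hat\theta_S)\}$, where $\delta(\theta)$ is a positive lower bound on the excess loss at $\theta\notin\Theta^*$. Assumption (b) controls fixed thresholds, whereas $\delta(\hat\theta_S)$ is random and shrinks as $M$ grows.

## 5 Conclusion

After one rescaling, the excess LSEL is a sum of nonnegative scalar terms that control the LLR error directly. Common support and uniform convergence therefore suffice to recover the LLR matrix in any model that contains it. Convergence of the parameters requires an additional condition, which the rank and separation assumptions do not supply.

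# Appendix

## A Proof of Theorem 3.1

Fix $\theta^*\in\Theta^*$. Since $\hat L_S$ is finite, (b) implies that $L$ is finite. We use the scalar bound

$$
e^u-1-u\ge\tfrac13\min\{1,u^2\}\qquad(u\in\mathbb R). \tag{1}
$$

For $u\ge-1$, it follows from $e^u\ge1+u+u^2/2+u^3/6$. It extends to $u<-1$ because the left side is decreasing on the negative axis.

**Lemma A.1 (The excess loss bounds the LLR error).** *For all $\theta\in\Theta$ and $\gamma>0$,*

$$
D(\theta)\le p(\|\lambda\|>\gamma)+12Ke^{\gamma}\big(L(\theta)-L(\theta^*)\big).
$$

*Proof.* At each $z$, multiply the $\hat p_k$ by a common factor so that $\sum_k\hat p_k=\sum_kp_k$. This leaves $\hat\lambda$ unchanged. Write $\hat p_k=p_ke^{u_k}$. Then

$$
\log\sum_le^{-\hat\lambda_{kl}}-\log\sum_le^{-\lambda_{kl}}
=\log\frac{\sum_l\hat p_l}{\hat p_k}-\log\frac{\sum_lp_l}{p_k}=-u_k .
$$

Multiply by $p_k$, sum over $k$, add $\sum_kp_k(e^{u_k}-1)=0$, and integrate:

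$$
K\big(L(\theta)-L(\theta^*)\big)=\int\sum_kp_k\,(e^{u_k}-1-u_k)\,dz . \tag{2}
$$

Every summand is nonnegative. Since $\hat\lambda_{kl}-\lambda_{kl}=u_k-u_l$, at each $z$ some $k$ has $|u_k|\ge\|\hat\lambda-\lambda\|/2$. Where $\|\lambda\|\le\gamma$, we also have $p_k\ge e^{-\gamma}\max_lp_l\ge e^{-\gamma}p$. Keeping only that summand and applying (1) gives

$$
K\big(L(\theta)-L(\theta^*)\big)\ge\frac{e^{-\gamma}}{12}\int_{\|\lambda\|\le\gamma}p\,\min\{1,\|\hat\lambda-\lambda\|^2\}\,dz .
$$

The region $\|\lambda\|>\gamma$ contributes at most its probability to $D(\theta)$. ∎

*Proof of Theorem 3.1.* By the definitions of $\Delta_S$ and $\rho_S$,

$$
L(\hat\theta_S)\le\hat L_S(\hat\theta_S)+\Delta_S\le\hat L_S(\theta^*)+\rho_S+\Delta_S\le L(\theta^*)+\rho_S+2\Delta_S .
$$

Lemma A.1 therefore gives

$$
D(\hat\theta_S)\le p(\|\lambda\|>\gamma)+12Ke^\gamma(\rho_S+2\Delta_S).
$$

By (a), $\lambda$ is finite, so the first term is arbitrarily small for large $\gamma$. For fixed $\gamma$, the second term tends to zero in probability. This proves (i).

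It follows that $P(\hat\theta_S\in A)\to0$ whenever $\inf_AD>0$. Taking $A=\Theta\setminus\Theta^*$ proves (iii).

For (ii), fix $\epsilon,R>0$ and take the compact set $A=\{\theta\in\Theta: |\theta|\le R,\ \operatorname{dist}(\theta,\Theta^*)\ge\epsilon\}$. The function $D$ is positive on $A$ and continuous by bounded convergence, so $\inf_AD>0$. Hence

$$
\limsup_{M}P\big(\operatorname{dist}(\hat\theta_S,\Theta^*)\ge\epsilon\big)\le\limsup_MP(|\hat\theta_S|>R),
$$

and the right side tends to zero as $R\to\infty$. ∎

Identity (2) also shows that $L$ is minimized exactly when $\hat\lambda=\lambda$ a.e. This recovers both lemmas of [1, Appendix C] without assumption (c).

## B Proof of Proposition 3.1

We first show that $D(\theta_n)\to0$ implies $L(\theta_n)\to L(\theta^*)$ for deterministic $\theta_n$. Suppose not. Since $L\ge L(\theta^*)$ by (2), there are $\eta>0$ and a subsequence along which $L(\theta_n)>L(\theta^*)+3\eta$ and $\sum_nD(\theta_n)<\infty$. The latter gives $\hat\lambda(\cdot\,;\theta_n)\to\lambda$ a.e.

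By (b), we can fix $M$ such that, with positive probability, all classes occur and $\Delta_S\le\eta$. The empirical loss is a continuous function of finitely many LLR values, so $\hat L_S(\theta_n)\to\hat L_S(\theta^*)$ almost surely on this event. For any sample with these properties,

$$
\limsup_nL(\theta_n)\le\hat L_S(\theta^*)+\eta\le L(\theta^*)+2\eta,
$$

which is a contradiction.

Thus, for every $\epsilon>0$, there is $\delta>0$ such that $D(\theta)<\delta$ implies $L(\theta)-L(\theta^*)<\epsilon$. If $D(\hat\theta_S)\xrightarrow{P}0$, we conclude that

$$
0\le\rho_S\le L(\hat\theta_S)-L(\theta^*)+2\Delta_S\xrightarrow{P}0 .\qquad∎
$$

## C Proof of Proposition 4.1

Let $f_k$ be the fraction of class-$k$ examples with $x=k$, and let $s(v):=\log(1+2e^v)$. Substitution gives $2\hat L_S(\theta)=F(\alpha(\theta),\beta(\theta))$, where

$$
F(\alpha,\beta)=(1+f_1-f_2)s(\alpha)+(1-f_1+f_2)s(\beta)-f_1\alpha-f_2\beta-(f_1+f_2)\log2 .
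$$

The function $F$ is convex, and

$$
\nabla F(0,0)=\tfrac13\,(2-f_1-2f_2,\ 2-2f_1-f_2). \tag{3}
$$

By the central limit theorem, $\sqrt M\,(f_1-\tfrac23,\,f_2-\tfrac23)$ converges in distribution to a pair of independent $N(0,\tfrac49)$ variables.

**The assumptions hold.** Condition (a) is immediate. The set $\Theta^*=\{0\}$ is trivially separated. The function $F$ is affine in $(f_1,f_2)$, with coefficients bounded uniformly in $\theta$, and equals $2L$ at $f_1=f_2=2/3$. This gives (b). The matrix in (c), for $k=1$ and $l=2$, is the nonzero scalar $\frac23\alpha'(0)^2+\frac13\beta'(0)^2=\frac23$.

The model can also be realized by normalized densities. Since $|\alpha|,|\beta|\le3^{3/4}/4<\log2$, both $A:=2e^\alpha$ and $B:=2e^\beta$ exceed one. The probability vectors

$$
\hat p_1=\frac{(A(B-1),\ A-1)}{AB-1},\qquad \hat p_2=\frac{(B-1,\ B(A-1))}{AB-1}
$$

have the required ratios.

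**Minimizers exist.** The function $\hat L_S$ is continuous and tends to $\hat L_S(0)$ as $|\theta|\to\infty$, so it attains its infimum.

**Exact membership fails.** If $0$ is a minimizer, over $\mathbb R$ or over $[-1,1]$, then $\hat L_S'(0)=0$. Since $(\alpha'(0),\beta'(0))=(1,0)$, equation (3) forces $f_1+2f_2=2$. By the Gaussian limit, the probability of this equality tends to zero.

**Convergence in distance fails.** Consider the event $f_1>f_2>2/3$. By the Gaussian limit, its probability tends to $1/8$. On this event, both entries of (3) are negative, and we can exclude every $\theta<1$.

- The point $\theta=0$ is not a minimizer, because $\hat L_S'(0)<0$.
- If $\theta<0$, then $\alpha,\beta<0$. Convexity gives $F(\alpha,\beta)\ge F(0,0)+\nabla F(0,0)\cdot(\alpha,\beta)>F(0,0)$.
- If $0<\theta<1$, then $\alpha>\beta>0$, and replacing $\theta$ by $1/\theta$ exchanges $\alpha$ and $\beta$. The function $g(v):=2s(v)-v$ is strictly increasing for $v\ge0$, so
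$$
F(\alpha,\beta)-F(\beta,\alpha)=(f_1-f_2)\big(g(\alpha)-g(\beta)\big)>0 .
$$

Hence every minimizer satisfies $\hat\theta_S\ge1$ on this event. ∎
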